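# MC-FedAvg: Mixture-Corrected Federated Averaging, with a Lower Bound on the Work of Constrained Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In CC-FedAvg, a client with a small computation budget skips training and repeats its last update. We ask how little such clients can compute if their updates are estimated in the best possible way and the work of the other clients is not charged. The losses are smooth and non-convex, with bounded gradient variance and bounded heterogeneity. We also assume that the average loss of the constrained clients is an *unknown* mixture of the other clients' losses, with weights at bounded relative entropy from uniform. We propose MC-FedAvg, which finds an $\epsilon$-stationary point while the constrained clients work at $O(\epsilon^{-4/3})$ models and compute $O(\epsilon^{-10/3})$ stochastic gradients. Without the mixture assumption, the corresponding exponents are $2$ and $4$. We then prove that no randomized algorithm improves the first count by more than a constant, or the second by more than a polylogarithmic factor. This lower bound requires the dimension and the number of unconstrained clients to be at least of order $\epsilon^{-4}$. Both results extend to approximate mixtures.

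## I. Introduction

Federated learning (FL) [2] trains one model on data held by many devices, and some of these devices cannot afford to compute in every round. Leaving them out biases the model. Zhang, Wu, Cheng and Liu [1] proposed CC-FedAvg for this situation. A fraction $r$ of the clients train about once in $W$ rounds and resend their last update in between. The authors regard the repeated update as one of many possible estimates of the missing one. This raises a question: *with the best estimate, how much computation must the constrained clients still do?*

For unrelated clients the answer is discouraging. Reaching gradient norm $\epsilon$ takes order $\epsilon^{-2}$ exact gradients [10] or $\epsilon^{-4}$ stochastic gradients [11]. A known proxy loss at a fixed positive Hessian distance changes the constants but not the exponents.

The main cross-device experiment of [1] has a feature that its theory does not use. Each class of data occurs on both constrained and unconstrained clients. The missing gradients may therefore be combinations of gradients that the server still receives, although the server does not know which combinations. We determine what this structure is worth. Our contributions are as follows, with all problem parameters other than $\epsilon$ held fixed.

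- We propose MC-FedAvg, which adds a learned correction to the stale gradient. Suppose the constrained clients' average loss is a mixture of the other losses, with weights at bounded relative entropy from uniform. The method runs for $T=O(\epsilon^{-2})$ rounds, and the constrained clients work in only $O(\epsilon^{-4/3})$ of them. They compute $O(\epsilon^{-10/3})$ stochastic gradients in total. Neither count depends on the dimension or the number of clients.
- We prove that both exponents are optimal when the dimension and the number of unconstrained clients are at least of order $\epsilon^{-4}$. The bound holds for every randomized algorithm, even one that is given the unconstrained losses in full.
- We extend both bounds to approximate mixtures. The resulting formula covers exact mixtures, known proxies and unrelated clients.

## II. Related Work

**Stale and substituted updates.** CC-FedAvg [1] and MIFA [3] reuse the last update of an absent client. FedAU [4] reweights the updates that do arrive. Wang and Xu [5] replace an absent client by a similar one, and MeritFed [6] learns aggregation weights for a target distribution. These works do not determine the least computation required of the absent or target clients.

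**Auxiliary losses.** Chayti and Karimireddy [7] and Woodworth, Mishchenko and Bach [8] correct an old gradient of an expensive loss using a fixed cheap proxy. Their guarantees depend on the Hessian distance to that proxy. This is the case $\kappa=0$ of our Assumption 4. With an unknown mixture, the distance to the natural proxy can be of the order of the smoothness constant, so those guarantees keep the exponents $2$ and $4$. Dorn [9] builds gradient predictors from mixtures of known losses by determining the coefficients from queries. Our method need not identify the coefficients.

**Lower bounds and tools.** The chain constructions of [10], [11] hide directions by a random rotation. Here the algorithm knows functions whose span contains the target, so we hide a path in a known graph, as in lower bounds for local search [16]. The Bernoulli noise comes from [11]. The rescaling of layers is suggested by Bourgain's embedding of trees [17], and Lemma 4 is a random polytope argument in the style of [18].

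The upper bound uses exponentiated-gradient regression [12], randomly timed feedback [13] and the usual analysis of normalized steps [15]. Online learning of a gradient model also appears in quasi-Newton methods [14]. The rate $\epsilon^{-3}$ of variance reduction [20] needs smooth sample losses and repeated use of a sample, which we do not assume.

## III. Mixture-Corrected Federated Averaging

### A. FL with Constrained Clients

The objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, and training starts at $x_0=0$. A set $\mathcal C$ of $rN$ clients is constrained, where $0<r<1$. The other $M=(1-r)N$ clients form the set $\mathcal U$. With $f_{\mathcal C}$ and $f_{\mathcal U}$ denoting the two average losses,
$$f=(1-r)f_{\mathcal U}+rf_{\mathcal C}.$$

An algorithm may adaptively request stochastic gradients from any client at any point. Every request uses a fresh sample. The algorithm must return $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. We study two worst-case budgets:

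- $P$, the number of distinct models at which constrained clients evaluate gradients;
- $Q$, the total number of stochastic gradients that they compute.

If gradients are taken only at the broadcast model, $P$ is at most the number of rounds in which a constrained client works. Work done in $\mathcal U$ is not charged.

### B. Motivation and Baselines

The three strategies in [1] omit a skipping client, reuse its local model, or reuse its update. None of them uses the change in the other clients' gradients. We add a fourth.

**Strategy 4.** If the constrained clients supplied a gradient at $x_\tau$, estimate $\nabla f_{\mathcal C}(x_t)$ by
$$\nabla f_{\mathcal C}(x_\tau)+\sum_{i\in\mathcal U}w_i\big(\nabla f_i(x_t)-\nabla f_i(x_\tau)\big).$$
Learn the weights $w$ by checking this estimate in occasional random rounds.

The following rough calculation explains the exponent. With steps of length $\epsilon/L$, gradients drift by at most $W\epsilon$ within a block of $W$ rounds. Online regression incurs a *total* squared error of order $(W\epsilon)^2$, however many checks are made. One check per block gives $T/W$ checks, so the average squared error is of order $W^3\epsilon^2/T$. This permits $W\asymp T^{1/3}$.

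### C. Method

A *measurement* at $x$ is the average of $m$ stochastic gradients at $x$, each from an independently and uniformly chosen constrained client. Let $\Pi_R$ be the projection onto the ball of radius $R$ about the origin.

**Algorithm 1: MC-FedAvg** (parameters $B,W,K,m,\eta,R$)

1. Initialize $w_i=1/M$ for $i\in\mathcal U$.
2. For each block, starting at $\tau=0,W,\dots,(B-1)W$:
   1. Take a measurement $\bar g$ at $x_\tau$. Draw a check round $t'$ uniformly from the block.
   2. For $t=\tau,\dots,\tau+W-1$:
      - Each $i\in\mathcal U$ sends the average $g_t^i$ of $K$ stochastic gradients at $x_t$.
      - Set $z_t^i=\Pi_R(g_t^i-g_\tau^i)$ and $\hat g_t=\bar g+\sum_i w_iz_t^i$.
      - Set $u_t=\frac{1-r}{M}\sum_i g_t^i+r\hat g_t$ and $x_{t+1}=x_t-\eta u_t/\|u_t\|$, with no move if $u_t=0$.
      - If $t=t'$, take a new measurement $\tilde g$ at $x_t$ and store $e=\hat g_t-\tilde g$.
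   3. Multiply each $w_i$ by $\exp\big(-\langle e,z_{t'}^i\rangle/(2R^2)\big)$ and normalize.
3. Return a uniformly chosen iterate among $x_0,\dots,x_{T-1}$, where $T=BW$.

The $K$ local gradients form a minibatch rather than $K$ local steps.

## IV. Theoretical Analysis

### A. Convergence Analysis

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Local variance).** Given the past, each stochastic gradient is unbiased and has mean squared error at most $\sigma_L^2$.

**Assumption 3 (Heterogeneity).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_G$ for all $i$ and $x$.

**Assumption 4 (Coverage).** There is an unknown probability vector $w^*$ on $\mathcal U$ such that
$$\sum_i w_i^*\log(Mw_i^*)\le\kappa$$
and the gradient of $f_{\mathcal C}-\sum_i w_i^*f_i$ is $\delta$-Lipschitz.

The first three correspond to the assumptions of [1], with its noise condition read as a variance bound. Assumption 4 always holds with $\delta=2L$ and $\kappa=0$. It holds with $\delta=0$ if all clients use the same sample loss and the pooled data distribution of $\mathcal C$ is a mixture of the distributions in $\mathcal U$. For example, if every constrained client has its own twin in $\mathcal U$, then $\delta=0$ and $\kappa=\log\frac{1-r}{r}$.

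Define
$$\Lambda=\frac{rL\Delta}{\epsilon^2},\qquad J=\frac{\delta}{L}\Lambda+\kappa^{1/3}\Lambda^{2/3}.\tag{1}$$
Throughout we take $0\le\delta\le2L$ and $0\le\kappa\le\Lambda$, so $J\le3\Lambda$. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1.** *Let Assumptions 1–4 hold and let $J\ge1$. Put $\nu=\epsilon/64$ and $T_0=8L\Delta/\epsilon^2$, and choose*
$$B=\lceil100J\rceil,\qquad W=\lceil T_0/B\rceil,\qquad \eta=\frac{\epsilon}{2L},\qquad R=\frac{4L\Delta}{\epsilon B}.$$
*Let $K$ and $m$ be the least positive integers with $K\ge\sigma_L^2/\nu^2$ and $m\ge r^2(\sigma_L^2+\sigma_G^2)/\nu^2$. Then MC-FedAvg satisfies $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, with*
$$T=O\Big(\frac{L\Delta}{\epsilon^2}\Big),\qquad P=O(J),\qquad Q=O\Big(J\Big(1+\frac{r^2(\sigma_L^2+\sigma_G^2)}{\epsilon^2}\Big)\Big).$$

*Proof.* The costs follow from $T\le T_0+B$, $P\le2B$ and $Q\le2Bm$.

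For a random vector $X$ defined in each block, write
$$\|X\|_{\rm av}=\Big(\frac1B\sum_{\text{blocks}}\mathbb E\|X\|^2\Big)^{1/2}.$$
Each $g_t^i$ has root mean squared error at most $\nu$. Each measurement estimates $\nabla f_{\mathcal C}$ with root mean squared error at most $\nu/r$.

Within a block, $\|x_t-x_\tau\|\le\eta(W-1)\le R/L$. Thus $\nabla f_i(x_t)-\nabla f_i(x_\tau)$ lies in the ball of radius $R$. Projection cannot increase the distance to it, so $z_t^i$ estimates it with root mean squared error at most $2\nu$.

Let $e^*=\bar g+\sum_iw_i^*z_{t'}^i-\tilde g$. Up to signs, this vector is the sum of two measurement errors, the $w^*$-average of the errors in $z_{t'}^i$, and the change of $\nabla(f_{\mathcal C}-\sum_iw_i^*f_i)$ between $x_\tau$ and $x_{t'}$. Therefore
$$r\|e^*\|_{\rm av}\le4\nu+r\delta R/L.$$
Lemma 1 in the Appendix, applied with targets $\tilde g-\bar g$, gives
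$$\|e\|_{\rm av}\le\sqrt2\,\|e^*\|_{\rm av}+R\sqrt{8\kappa/B}.$$

The weights change only between blocks. Hence $t'$ is independent of the iterates and estimates in its block, and
$$\begin{aligned}
\Big(\frac1T\sum_{t<T}\mathbb E\|u_t-\nabla f(x_t)\|^2\Big)^{1/2}
&=\|u_{t'}-\nabla f(x_{t'})\|_{\rm av}\\
&\le2\nu+r\|e\|_{\rm av}\\
&\le8\nu+rR\Big(\frac{\sqrt2\,\delta}{L}+\sqrt{\frac{8\kappa}{B}}\Big)\\
&\overset{(a)}{\le}\Big(\frac18+\frac{4\sqrt2}{100}+\frac{4\sqrt8}{1000}\Big)\epsilon<\frac\epsilon4,
\end{aligned}\tag{2}$$
where (a) uses $rR=4\Lambda\epsilon/B$ and $B\ge100J$.

For $u_t\ne0$ we have
$$\Big\langle\nabla f(x_t),\frac{u_t}{\|u_t\|}\Big\rangle\ge\|\nabla f(x_t)\|-2\|u_t-\nabla f(x_t)\|.$$
Smoothness then yields
$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|+2\eta\|u_t-\nabla f(x_t)\|+\frac{L\eta^2}{2},$$
which also holds when $u_t=0$. Summing over $t$ and using (2) and $T\ge T_0$,
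$$\mathbb E\|\nabla f(\hat x)\|\le\frac{\Delta}{\eta T}+\frac{L\eta}{2}+\frac\epsilon2\le\epsilon.\qquad\blacksquare$$

### B. Lower Bound

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Suppose that*
$$J\ge C,\qquad d\ge CJ^3,\qquad M\ge C\kappa e^\kappa\Lambda^2,\qquad r\sigma_G\ge C\epsilon\Lambda J^{-5/6}.\tag{3}$$
*Consider a randomized algorithm that achieves $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$ on every instance satisfying Assumptions 1–4. It may be given the functions $f_i$, $i\in\mathcal U$, in full. Then*

*(a) $P\ge cJ$, even when gradients are exact;*

*(b) $\displaystyle Q\ge\frac{cJ}{\log^5J}\Big(1+\frac{r^2\sigma_L^2}{\epsilon^2}\Big)$.*

In the construction, every edge of a known graph carries a smooth function. The constrained clients hold the sum of these functions along a hidden path. The unconstrained clients hold known signed sums over all edges, with a larger amplitude. A small reweighting of the unconstrained clients can then produce any path.

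**The graph.** Fix $D\ge32$, and choose the integer $h$ with $2^{10}D\le2^h<2^{11}D$. There are layers $0,\dots,D$, each a copy of $V=\{0,1,2,3\}^h$. A word in layer $j-1$ is joined to the four words in layer $j$ obtained by deleting its first symbol and appending a new one. In-degrees and out-degrees are at most $4$. The edge set $\mathcal E$ has size $O(D^3)$.

A string $s\in\{0,1,2,3\}^D$ defines a path $v_0,\dots,v_D$. It starts at the zero word and appends $s_j$ at step $j$. Let $\mathbf 1_s\in\mathbb R^{\mathcal E}$ be the indicator of its edges.

**The coordinates.** A point is $x=(\zeta,x^0,\dots,x^D)$, with $\zeta\in\mathbb R$ and $x^j\in\mathbb R^V$. Put
$$n_j=\sqrt{1+(\zeta-j)^2},\qquad\lambda_j=\bar\lambda\, n_j^\gamma,\qquad y^j=x^j/\lambda_j.$$
Layers far from $\zeta$ are thus stretched, which will keep the heterogeneity and the noise small. We use two values of $\gamma$, each with associated quantities $S$ and $G$:
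$$(\gamma,S,G)=(\tfrac13,\,1,\,D^{1/6})\quad\text{or}\quad(\tfrac12,\,\log D,\,\log D).\tag{4}$$

Node $v$ of layer $j$ is *active* at $x$ if $y_v^j\ge\frac12$ and $\|y^j\|\le3$. At most $36$ nodes in each layer are active.

**The functions.** Fix a nondecreasing $C^\infty$ function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\Phi(t)=\int_0^t\phi,\qquad H(t)=\Phi(t+1)-\Phi(t)\in[0,1],$$
$$a_v(y)=\phi(4y_v-2)\,\phi(3-\|y\|),\qquad q_v(y)=(2+y_v)\,\phi(3-\|y\|).$$
For the edge $e$ from $u$ in layer $j-1$ to $v$ in layer $j$, set
$$\psi_e=-a_u(y^{j-1})q_v(y^j)-q_u(y^{j-1})a_v(y^j)-a_v(y^j)H(\zeta-j).$$
This function vanishes near any point at which neither endpoint is active. Write $\psi_\xi=\sum_e\xi_e\psi_e$ and $\psi_s=\psi_{\mathbf 1_s}$. Finally, let
$$F_0=\Phi(\zeta)-\frac\zeta2-q_{v_0}(y^0)+C_0\sum_{j=0}^D\Phi(\|x^j\|-\lambda_j),\qquad F_s=F_0+\psi_s.$$
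The absolute constants $C_0,\bar\lambda\ge1$ are fixed in Lemma 2.

The Appendix proves three facts. The gradient of $F_s$ is large unless $v_D$ is active (Lemma 2). Making $v_D$ active takes $\Omega(D)$ queries (Lemma 3). A single family of vectors $\xi_i$ represents every path with small relative entropy (Lemma 4).

*Proof of Theorem 2.* For (a), use the first triple in (4) and $D=\lfloor c_2J\rfloor$. For (b), use the second triple and $D=\lfloor c_2J/\log^2J\rfloor$. Here $c_2\le1$ is a small absolute constant. By (3), $D\ge32$ and the construction fits in $\mathbb R^d$. Unused coordinates are ignored.

With the constants $c_1,C_1$ of Lemma 2, define
$$\theta=\frac{J}{200\Lambda}\le\frac1{50},\qquad\mu=\frac{2\epsilon\sqrt S}{c_1},\qquad\ell=\frac{2C_1S\mu}{r\theta L},\qquad[F](x)=\mu\ell\,F(x/\ell).$$
We will choose vectors $\xi_i\in[-1,1]^{\mathcal E}$ that sum to zero and do not depend on $s$. Set
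$$f_i=\Big[F_0+\frac{\psi_{\xi_i}}{r\theta}\Big]\quad(i\in\mathcal U),\qquad f_i=\Big[F_0+\frac{\psi_s}{r}\Big]\quad(i\in\mathcal C).$$
Then $f=[F_s]$, and the unconstrained losses carry no information about $s$.

*Assumptions 1 and 3.* By Lemma 2, each $f_i$ has smoothness constant at most
$$\frac\mu\ell C_1\Big(S+\frac1{r\theta}\Big)\le L.$$
The initial gap is at most $15D\mu\ell\le C\Delta DS^2/J$, which is at most $\Delta$ when $c_2$ is small. Both triples in (4) satisfy $\sqrt S\,G\le CD^{1/6}$. Hence, by (3),
$$\|\nabla f_i-\nabla f\|\le\frac{2C_1\mu G}{r\theta}\le\frac{C\epsilon\Lambda J^{-5/6}}{r}\le\sigma_G.$$

*Assumption 4.* One of the two terms of $J$ in (1) is at least $J/2$.

If $\delta\Lambda/L\ge J/2$, take $\xi_i=0$ and uniform $w^*$. The residual $[\psi_s/r]$ has smoothness constant at most $\theta L/2\le\delta$.

Otherwise $J^3\le8\kappa\Lambda^2$. Then $\theta^2D\le\kappa/5000$ and $|\mathcal E|\le C\kappa\Lambda^2$, so Lemma 4 applies by (3). It gives the vectors $\xi_i$. For each $s$, it also gives weights $w^*$ of relative entropy at most $\kappa$ with $\sum_iw_i^*\xi_i=\theta\mathbf 1_s$. Thus $f_{\mathcal C}=\sum_iw_i^*f_i$ exactly.

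*Part (a).* Draw $s$ uniformly and use exact gradients. All constrained clients have the same loss, so each distinct point costs one query to $\nabla F_s$. Suppose $P\le D/32$, and regard the output as one more query. By Lemma 3, with probability at least $3/4$ the node $v_D$ is inactive at $\hat x/\ell$. On this event Lemma 2 gives $\|\nabla f(\hat x)\|\ge2\epsilon$. The guarantee therefore fails for some $s$.

*Part (b).* Let a constrained client return
$$\mu\nabla F_0(x/\ell)+\frac{\mu Z}{r\rho}\nabla\psi_s(x/\ell),\qquad\frac1\rho=1+\frac{r^2\sigma_L^2}{(C_1\mu G)^2},$$
where $Z$ is a fresh Bernoulli variable with mean $\rho$. This estimate is unbiased, and its variance is at most $\sigma_L^2$ by Lemma 2. A call with $Z=0$ can be simulated without querying $F_s$.

Suppose $Q\le D/(256\rho)$. By Markov's inequality, more than $D/32$ calls have $Z=1$ with probability at most $1/8$. Abort the simulation in that event. Lemma 3 now shows that $v_D$ is inactive at $\hat x/\ell$ with probability at least $5/8$. Hence $\mathbb E\|\nabla f(\hat x)\|\ge5\epsilon/4$ for some $s$.

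It follows that $Q>D/(256\rho)$. Since $(\mu G)^2\le C\epsilon^2\log^3J$, this proves (b). $\blacksquare$

**Corollary 1.** *Let $\delta=0$. Fix $r\in(0,1)$ and positive $L,\Delta,\sigma_L,\sigma_G,\kappa$. For small $\epsilon$, and for $M$ and $d$ at least a sufficiently large multiple of $\epsilon^{-4}$, the optimal budgets are*
$$P=\Theta(\epsilon^{-4/3}),\qquad Q=\tilde\Theta(\epsilon^{-10/3}),$$
*where $\tilde\Theta$ hides a factor of at most $\log^5(1/\epsilon)$.*

*Proof.* Here $J\asymp\epsilon^{-4/3}$ and $\epsilon\Lambda J^{-5/6}\asymp\epsilon^{1/9}\to0$. Thus (3) holds and both theorems apply. $\blacksquare$

### C. Discussion

**Influence of $r$ and $\kappa$.** MC-FedAvg runs for $T\asymp L\Delta/\epsilon^2$ rounds with block length
$$W\asymp\min\Big\{\frac{L}{r\delta},\ \Big(\frac{T}{r^2\kappa}\Big)^{1/3}\Big\}.$$
Under (3), Theorem 2(a) shows that no estimate can use the constrained clients at fewer than order $T/W$ models.

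**Influence of $\delta$.** The mixture need not be exact. Any $\delta\le L(\kappa/\Lambda)^{1/3}$ changes $J$ by at most a factor of two.

At the other extreme, $\delta=2L$ and $\kappa=0$ impose only Assumptions 1–3. For fixed positive parameters, small $\epsilon$ and large dimension, Theorem 2(b) then gives $Q=\tilde\Omega(\epsilon^{-4})$. On that class, a leading term $1/\sqrt{NKT}$ for the squared gradient norm, as in [1, Corollary 1], cannot hold uniformly over $W$ growing polynomially with $T$.

**Limitations.** Each unconstrained client computes $O(T(1+\sigma_L^2/\epsilon^2))$ gradients, and we do not prove a linear speedup for this work. The two bounds on $Q$ differ by logarithms, and also by a factor of up to $1+\sigma_G^2/\sigma_L^2$. We do not determine the optimal budgets for small $M$, where learning all the weights may be cheaper.

## V. Arbitrary Mixtures

Every probability vector on $\mathcal U$ has relative entropy at most $\log M$. The restriction on the weights can therefore be removed at a small cost, and this cost is necessary.

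**Corollary 2.** *Let Assumptions 1–3 hold, and let $f_{\mathcal C}$ be any convex combination of the unconstrained losses. If $1\le\log M\le\Lambda$, then*
$$P=O\big(\Lambda^{2/3}(\log M)^{1/3}\big)$$
*suffices. This order is optimal if, in addition, $\Lambda\ge C$, $M\ge\Lambda^7$, $d\ge C\Lambda^3$ and $r\sigma_G\ge C\epsilon\Lambda^{4/9}$.*

*Proof.* For the upper bound, apply Theorem 1 with $\delta=0$ and $\kappa=\log M$. For the lower bound, apply Theorem 2 with $\delta=0$ and $\kappa=\frac12\log M$. Then $\Lambda^{2/3}\le J\le\Lambda$ and
$$\kappa e^\kappa\Lambda^2\le\Lambda^3\sqrt M\le M/\sqrt\Lambda,$$
so (3) holds. $\blacksquare$

## VI. Conclusion

We studied how far estimation can replace training on constrained clients. When their average loss is an unknown mixture of the other losses with bounded relative entropy, a learned correction reduces their work to $O(\epsilon^{-4/3})$ models and $O(\epsilon^{-10/3})$ stochastic gradients. In high dimension and with many unconstrained clients, neither exponent can be improved.

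## Appendix: Important Lemmas

The first lemma is the vector form of a bound of Kivinen and Warmuth [12].

**Lemma 1.** *In each step, let vectors $z^i$ with $\|z^i\|\le R$ and a target $y$ be arbitrary. Put $e=\sum_iw_iz^i-y$ and $e^*=\sum_iw_i^*z^i-y$. Start from uniform weights and update them as in Algorithm 1. If $\mathrm{KL}(w^*\|\mathrm{unif})\le\kappa$, then*
$$\sum\|e\|^2\le2\sum\|e^*\|^2+8R^2\kappa.$$

*Proof.* Let $\alpha=1/(2R^2)$, and let $w^+$ be the updated weights. By Hoeffding's lemma,
$$\begin{aligned}
\mathrm{KL}(w^*\|w^+)-\mathrm{KL}(w^*\|w)
&=\alpha\sum_iw_i^*\langle e,z^i\rangle+\log\sum_iw_i\exp(-\alpha\langle e,z^i\rangle)\\
&\le-\alpha\langle e,e-e^*\rangle+\tfrac12\alpha^2R^2\|e\|^2\\
&\le-\tfrac\alpha4\|e\|^2+\tfrac\alpha2\|e^*\|^2.
\end{aligned}$$
Sum over the steps and use the nonnegativity of relative entropy. $\blacksquare$

**Lemma 2.** *There are absolute constants $C_0,\bar\lambda,C_1,c_1$ such that the following hold for both triples in (4).*

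1. *For every $\xi\in[-1,1]^{\mathcal E}$, the function $\psi_\xi$ is $C_1$-smooth and $\|\nabla\psi_\xi\|\le C_1G$. The function $F_0$ is $C_1S$-smooth.*
2. *$F_s(0)-\inf F_s\le15D$.*
3. *If $v_D$ is inactive at $x$, then $\|\nabla F_s(x)\|\ge c_1/\sqrt S$.*

*Proof.* Regard $\psi_s-q_{v_0}(y^0)$ as a function of independent variables $\zeta,y^0,\dots,y^D$. Each $y^j$ occurs in boundedly many terms. We can therefore choose $C_0$ so that the gradient in each $y^j$ has norm at most $C_0-1$. Next choose $\bar\lambda\ge1$ with
$$\frac{C_0}{\bar\lambda}\sup_\zeta\sum_{j\in\mathbb Z}n_j^{-4/3}\le\frac1{10}.\tag{5}$$

*Part 1.* Primes on $\lambda_j$ denote derivatives in $\zeta$. We have $|\lambda_j'|\le\lambda_j/n_j$ and $|\lambda_j''|\le C\lambda_j/n_j^2$. Uniformly in $\zeta$, with sums over $0\le j\le D$,
$$\sum n_j^{-2}+\sum|\lambda_j''|\le C,\qquad\sum(\lambda_j')^2\le CS,\qquad\sum n_j^{-1}+\Big(\sum n_j^{-2\gamma}\Big)^{1/2}\le CG.\tag{6}$$
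Along a line with velocity $(\dot\zeta,\dot x^0,\dots,\dot x^D)$,
$$\dot y^j=\frac{\dot x^j}{\lambda_j}-\frac{\lambda_j'}{\lambda_j}y^j\dot\zeta,\qquad\ddot y^j=-\frac{2\lambda_j'}{\lambda_j^2}\dot x^j\dot\zeta+\Big(\frac{2(\lambda_j')^2}{\lambda_j^2}-\frac{\lambda_j''}{\lambda_j}\Big)y^j\dot\zeta^2.$$
The functions $a_v$ and $q_v$ are supported in $\|y\|\le3$, and their first two derivatives are bounded independently of the dimension. Also, $H'$ is supported in $[-1,1]$. So each factor $X\in\{a_v(y^j),q_v(y^j),H(\zeta-j)\}$ satisfies
$$|X|\le5,\qquad|\dot X|\le C\Big(\frac{\|\dot x^j\|}{n_j^\gamma}+\frac{|\dot\zeta|}{n_j}\Big),\qquad|\ddot X|\le C\Big(\|\dot x^j\|^2+\frac{\dot\zeta^2}{n_j^2}\Big).$$
Between two consecutive layers, at most $288$ edges have an active endpoint. The product rule, Cauchy–Schwarz and (6) give both bounds on $\psi_\xi$.

The term $\Phi(\|x^j\|-\lambda_j)$ is supported where $\|x^j\|\ge1$. Its second derivative along the line has absolute value at most
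$$C\big(\|\dot x^j\|^2+((\lambda_j')^2+|\lambda_j''|)\dot\zeta^2\big).$$
Summing and using (6) gives the bound on $F_0$.

*Part 2.* We have $F_s(0)=-2$. Moreover $\Phi\ge0$, $\Phi(\zeta)-\zeta/2\ge-\frac12$, $|q_v|\le5$ and $|\psi_e|\le11$. The gap is thus at most $11D+4\le15D$.

*Part 3.* Suppose that $v_D$ is inactive and $\|\nabla F_s(x)\|<c_1/\sqrt S$, where $c_1<1$ is sufficiently small. Put $\beta_j=\|x^j\|-\lambda_j$. The gradient in $x^j$ gives
$$C_0\phi(\beta_j)\le\|\nabla_{x^j}F_s\|+\frac{C_0-1}{\lambda_j}<C_0.\tag{7}$$
Hence $\beta_j<1$ and $\|y^j\|<2$ for every $j$. All cutoffs $\phi(3-\|y^j\|)$ therefore equal $1$ near $x$. With $t_j=y^j_{v_j}$ and $A_j=\phi(4t_j-2)$, we have near $x$
$$\begin{aligned}
F_s={}&\Phi(\zeta)-\frac\zeta2-(2+t_0)+C_0\sum_{j=0}^D\Phi\big(\lambda_j(\|y^j\|-1)\big)\\
&-\sum_{j=1}^D\big(A_{j-1}(2+t_j)+(2+t_{j-1})A_j+A_jH(\zeta-j)\big).
\end{aligned}\tag{8}$$

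First, increase $\zeta$ at unit rate with every $y^j$ fixed. By (6), the speed of $x$ is at most $C\sqrt S$. The derivative of (8) is $\frac12-I+Y$, where
$$I=1-\phi(\zeta)+\sum_{j=1}^DA_jH'(\zeta-j),\qquad Y=\sum_{j=0}^DC_0\phi(\beta_j)\beta_j\frac{\lambda_j'}{\lambda_j}.$$
By (7), (5) and Cauchy–Schwarz,
$$|Y|\le\sum_j\frac{\|\nabla_{x^j}F_s\|+C_0/\lambda_j}{n_j}\le Cc_1+\frac1{10}.$$
For small $c_1$, it follows that
$$\tfrac14<I<\tfrac34.\tag{9}$$

If $\zeta\le0$, then $I=1$. If $\zeta\ge D$, then $I=0$, because $A_D=0$. So $\zeta\in[j,j+1]$ for some $0\le j<D$. Since $H'(t)=\phi(t+1)-\phi(t)$, the number $I$ is a convex combination of $A_j$ and $A_{j+1}$ when $j\ge1$. It is a convex combination of $1$ and $A_1$ when $j=0$.

Next, take $i\in\{j,j+1\}$. Move $y^i$ with velocity $\mathbf e_{v_i}-y^i$, where $\mathbf e_{v_i}$ is the coordinate vector, and keep everything else fixed. The speed of $x$ is at most $6\bar\lambda$. The term with coefficient $C_0$ has nonpositive derivative, because this motion decreases $\|y^i\|$ whenever $\|y^i\|>1$.

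If $t_i\le\frac34$, then $\dot t_i\ge\frac14$. The derivative of (8) is then at most $-\frac14(A_{i-1}+A_{i+1})$, with the conventions $A_{-1}=1$ and $A_{D+1}=0$. For $c_1<1/(96\bar\lambda)$ we conclude that
$$A_{i-1}+A_{i+1}\ge\tfrac14\quad\Longrightarrow\quad A_i=1.\tag{10}$$

If $j=0$, then (10) gives $A_0=1$ and next $A_1=1$. If $j\ge1$, one of $A_j,A_{j+1}$ exceeds $\frac14$ by (9), and applying (10) twice shows that both equal $1$. In either case $I=1$, contradicting (9). $\blacksquare$

**Lemma 3.** *Let $s$ be uniform. If a randomized algorithm makes $n\le D/16$ queries to $\nabla F_s$, then $v_D$ is active at one of them with probability at most $1/4$.*

*Proof.* Fix the algorithm's random bits, and extend it arbitrarily to all sequences of answers. We define a simulated run with frontiers $0=k_0<k_1<\dots<k_n$.

At query $t$, let $l_t$ be the largest $l\in\{1,\dots,h\}$ such that $k_{t-1}+l\le D$ and $v_{k_{t-1}+l}$ is active. Set $l_t=0$ if there is none. Put $k_t=k_{t-1}+l_t+1$, and answer using only the first $\min(k_t,D)$ edges of the path. Query $t$ is then determined by $k_1,\dots,k_{t-1}$ and the symbols of $s$ up to position $k_{t-1}$.

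Say that query $t$ is a *far hit* if some $v_j$ with $j>k_{t-1}+h$ is active. Without far hits, the omitted edges have no active endpoint, so the simulated and real runs coincide. In that case $v_D$ can be active only if $k_n>D$. We bound the probabilities of the two events in the simulated run.

*The frontier moves slowly.* Fix values of $l_1,\dots,l_n$, and hence of the frontiers. For $l_t\ge1$, given the symbols up to position $k_{t-1}$, the node $v_{k_{t-1}+l_t}$ is uniform over $4^{l_t}$ words. It is active with probability at most $36\cdot4^{-l_t}$, and this event depends only on symbols before position $k_t$. The fixed sequence thus has probability at most $\prod_t(36\cdot4^{-l_t})$. Consequently
$$\mathbb E\,2^{k_n}\le\Big(\sum_{l\ge0}36\cdot4^{-l}\,2^{l+1}\Big)^n=144^n.$$
Therefore $\Pr(k_n>D)\le2^{-D/2}\le\frac18$.

*Far hits are rare.* Fix $j>h$ and condition on $s_1,\dots,s_{j-h}$. Then $v_j$ is uniform on $V$. As long as $k_{t-1}\le j-2h$, the next frontier is determined by the conditioning. Any later frontiers below $j-h$ form a subset of the integers in $(j-2h,j-h)$.

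There are thus at most $n+2^h$ possible frontier histories with $k_{t-1}<j-h$, and each determines its next query. A far hit in layer $j$ has probability at most $36(n+2^h)4^{-h}$. Summing over $j$ gives at most $72D\,2^{-h}<\frac18$. $\blacksquare$

**Lemma 4.** *Suppose that $M\ge Ce^\kappa|\mathcal E|$ and $0\le\theta\le\frac1{50}\min\{1,\sqrt{\kappa/D}\}$. There are $\xi_1,\dots,\xi_M\in[-1,1]^{\mathcal E}$ with sum zero such that, for every $s$, some probability vector $w$ satisfies*
$$\sum_iw_i\xi_i=\theta\mathbf 1_s,\qquad\mathrm{KL}(w\|\mathrm{unif})\le\kappa.$$

*Proof.* Let $k=\min\{D,\max\{1,\lfloor\kappa/5\rfloor\}\}$. Divide the $D$ layers of edges into $k$ groups, each with at most $2D/k$ layers. For $a\in\mathbb R^{\mathcal E}$, let $a_1,\dots,a_k$ be its restrictions to these groups, and put $\|a\|_*=\sum_b\|a_b\|$. Then
$$\|a\|\le\|a\|_*,\qquad\langle a,\mathbf 1_s\rangle\le\sqrt{2D/k}\,\|a\|_*.\tag{11}$$

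Let $\xi$ have independent uniform signs. Since $\mathbb E\langle a_b,\xi\rangle^4\le3\|a_b\|^4$, the Paley–Zygmund inequality and symmetry give
$$\Pr\big(\langle a_b,\xi\rangle\ge\|a_b\|/2\big)\ge\frac3{32}>\frac1{11}.$$
The groups are independent, so $\Pr(\langle a,\xi\rangle\ge\frac12)\ge11^{-k}$ whenever $\|a\|_*=1$.

Take $n=\lfloor M/2\rfloor$ independent copies of $\xi$. Let $\varphi(t)=\min\{1,(4t-1)_+\}$, which is $4$-Lipschitz. The symmetrization and contraction inequalities [19] give
$$\mathbb E\sup_{\|a\|\le1}\Big(\mathbb E\varphi(\langle a,\xi\rangle)-\frac1n\sum_{i\le n}\varphi(\langle a,\xi_i\rangle)\Big)\le8\sqrt{\frac{|\mathcal E|}{n}}\le\frac{11^{-k}}2,$$
where the last step uses $121^k\le e^{5+\kappa}$. Fix a realization satisfying this bound. Add the negatives of its vectors, and add the zero vector if $M$ is odd. The resulting $M$ vectors sum to zero. For every $a$ with $\|a\|_*=1$, at least $M/(6\cdot11^k)$ of them have $\langle a,\xi_i\rangle>\frac14$.

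Consider the compact convex set of all mixtures $\sum_iw_i\xi_i$ with $w_i\le6\cdot11^k/M$. By the preceding count, its support function is at least $\|a\|_*/4$. By (11), it contains $\theta_0\mathbf 1_s$, where $\theta_0=\frac16\sqrt{k/D}$. Let $w^0$ be the corresponding weights, and put
$$w=(1-\alpha)\,\mathrm{unif}+\alpha w^0,\qquad\alpha=\theta/\theta_0.$$
The hypothesis on $\theta$ gives $\alpha\le1$, and $\sum_iw_i\xi_i=\theta\mathbf 1_s$.

If $\kappa\ge5$, then $\mathrm{KL}(w\|\mathrm{unif})\le\log(6\cdot11^k)\le5k\le\kappa$. If $\kappa<5$, then $k=1$ and $\alpha\le\frac6{50}\sqrt\kappa$, so
$$\mathrm{KL}(w\|\mathrm{unif})\le\chi^2(w\|\mathrm{unif})\le66\alpha^2\le\kappa.\qquad\blacksquare$$
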